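# Limits of Norm Ratio Lower Bounds for the $\ell_0$ Pseudonorm with Orthant-Monotonic Source Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chancelier and De Lara bound the $\ell_0$ pseudonorm from below by ratios of two norms whose denominator, the source norm, is arbitrary. Their worked examples give back the Hölder inequality. We determine how much can be gained by adapting an orthant-monotonic source norm to a subspace $V$ of $\mathbb R^d$. Say that a source norm certifies level $k$ if, on $V$, its coordinate-$k$ norm is at least twice as large as the source norm. Let $2\le s\le d/2$. Among the subspaces on which no diagonally rescaled symmetric norm certifies more than level $s$, the highest level certified by an orthant-monotonic norm is
$$
d\,\exp\Big(-\Theta\Big(\sqrt{\log(d/s)}+\frac{\log(d/s)}{\log s}\Big)\Big).
$$
In particular, for every fixed $\gamma<1$, there are subspaces on which a bounded level improves to $d^\gamma$. When the factor two is replaced by a large constant, the trade-off has thresholds at $d^{1/2},d^{2/3},d^{3/4},\dots$ We also show that, in codimension $m$, no orthant-monotonic norm certifies more than level $\max\{1,Cm/\log(ed/m)\}$.

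## 1 Introduction

The $\ell_0$ pseudonorm of a vector is the size of its support. A basic problem of exact sparse optimization is to bound it from below on the nonzero vectors of a subspace $V\subset\mathbb R^d$, such as the kernel of a matrix.

Chancelier and De Lara [1] attach to any source norm $\|\cdot\|$ a sequence of coordinate-$k$ norms $\|\cdot\|_{(k)}$. From Capra conjugacy, they obtain norms $\|\cdot\|_\varphi$ such that
$$
\|x\|_\varphi/\|x\|\le\varphi(\ell_0(x)),\qquad x\ne0. \tag{1}
$$
In their $\ell_p$ examples, (1) is trivial or is the Hölder inequality. Bittar, Chancelier and De Lara [3] show that the numerator is the best possible norm once the denominator is fixed. Any improvement must therefore come from the denominator.

Related questions have been studied in compressed sensing. Traonmilin, Gribonval and Vaiter [4] prove that the $\ell_1$ norm is an optimal convex regularizer, for criteria that do not depend on the matrix. Kelner, Koehler, Meka and Rohatgi [5] show that rescaling coordinates according to the data can greatly improve the Lasso. Backurs, Indyk, Price, Razenshteyn and Woodruff [6] relate sparse recovery in a prescribed norm to a doubling dimension. These works do not compare the best monotonic norm for a given subspace with the best weighted $\ell_1$ norm for that subspace, and we know of no earlier such comparison.

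We make this comparison for certificates $\|x\|_{(k)}\ge\rho\|x\|$ on $V$, with a margin $\rho\ge2$. The benchmark is the class of symmetric norms composed with a diagonal scaling, which contains all weighted $\ell_p$ norms. We prove that orthant-monotonic source norms can beat this benchmark by a factor $d^{1-o(1)}$. We also prove limits on the gain, which match the examples up to constants in the exponent.

Sect. 2 defines the certified levels and restates them as null space properties. Sect. 3 proves the limits, and Sect. 4 constructs the examples. Sect. 5 combines the two and applies them to (1). The Appendix proves two classical tools in the form we need.

## 2 Coordinate-$k$ norms and certified levels

In §2.1, we recall the norms of [1]. In §2.2, we define the two quantities to be compared.

We write $[d]=\{1,\dots,d\}$. For $K\subset[d]$, the vector $x_K$ equals $x$ on $K$ and vanishes elsewhere. The sum of the $k$ largest $|x_i|$ is $\tau_k(x)$. A *weight* is a vector $w$ with positive entries, and $wx$ is the entrywise product. The letters $c,C$ denote positive absolute constants. Throughout, $V\neq\{0\}$ is a subspace of $\mathbb R^d$.

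### 2.1 Background on norms

By [1, Sect. 3], the unit ball of $\|\cdot\|_{(k)}$ is the convex hull of the $k$-sparse unit vectors. Equivalently,
$$
\|x\|_{(k)}=\min\Big\{\sum_t\|z^t\| : x=\sum_t z^t,\ \ell_0(z^t)\le k\Big\}. \tag{2}
$$
Thus $\|\cdot\|_{(k)}$ equals the source norm on $k$-sparse vectors. It dominates every norm that lies below the source norm on those vectors.

For $\varphi(0)=0$ and $\varphi(j)>0$ when $j\geq1$, the numerator in (1) is [1, Sect. 5]
$$
\|x\|_\varphi=\min\Big\{\sum_{j=1}^d\varphi(j)\|z^j\|_{(j)} : x=\sum_{j=1}^d z^j\Big\}. \tag{3}
$$

A norm is *orthant-monotonic* if $\|x_K\|\le\|x\|$ for all $x$ and $K$ (see [2]). It is *rescaled symmetric* if it has the form $x\mapsto\mu(wx)$, where $w$ is a weight and the norm $\mu$ is invariant under permutations and sign changes. Rescaled symmetric norms are orthant-monotonic.

### 2.2 Certified levels

**Definition 2.1.** A source norm *certifies level $k$ on $V$ with margin $\rho>1$* if
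$$
\|x\|_{(k)}\ge\rho\|x\|,\qquad\forall x\in V.
$$
We denote by $\operatorname{mon}_\rho(V)$ the largest such $k$ over orthant-monotonic source norms, and by $\operatorname{sym}_\rho(V)$ the largest over rescaled symmetric ones. The value is $0$ if there is no such $k$.

A certificate implies $\ell_0>k$ on $V\setminus\{0\}$. Since $\|x\|_\varphi\le\varphi(k)\|x\|_{(k)}$, we obtain one whenever the ratio in (1) is at least $\rho\varphi(k)$ on $V\setminus\{0\}$.

Both the margin and the monotonicity are needed for the question to have content. Suppose that $V$ contains no nonzero $k$-sparse vector. The Euclidean norm then satisfies $\|x\|_{(k)}>\|x\|$ on $V\setminus\{0\}$ [1, Sect. 3], but with no control on the gap. The norm $\|x\|_2+M\operatorname{dist}(x,V)$ achieves any prescribed margin for large $M$, by (2), but it merely encodes $V$.

We say that a norm $\nu$ has property $\mathrm N(k,\rho)$ on $V$ if
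$$
\nu(x_K)\le\nu(x)/\rho,\qquad\forall x\in V,\ |K|\le k .
$$
For the $\ell_1$ norm, this is the usual null space property [7, Chap. 4].

**Proposition 2.2.**

1. We have $\operatorname{mon}_\rho(V)\ge k$ if and only if some orthant-monotonic norm has $\mathrm N(k,\rho)$ on $V$.
2. Every rescaled symmetric norm $\|\cdot\|=\mu(w\,\cdot)$ satisfies
$$
\|x\|_{(k)}/\|x\|\le\|wx\|_1/\tau_k(wx),\qquad x\neq0. \tag{4}
$$
We have $\operatorname{sym}_\rho(V)\ge k$ if and only if some norm $x\mapsto\|wx\|_1$ has $\mathrm N(k,\rho)$ on $V$.
3. We have $\operatorname{sym}_2(V)\le\operatorname{mon}_2(V)\le\ell_0(x)/2$ for every nonzero $x\in V$.

*Proof.*

• Given a certificate, take $\nu=\|\cdot\|_{(k)}$. It is orthant-monotonic by (2). For $x\in V$ and $|K|\le k$, we have $\nu(x_K)=\|x_K\|\le\|x\|\le\nu(x)/\rho$.

Conversely, given $\nu$, take the orthant-monotonic source norm $\|x\|=\max_{|K|\le k}\nu(x_K)$. On $V$, we have $\|x\|_{(k)}\ge\nu(x)\ge\rho\|x\|$.

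• For (4), we may assume $w=(1,\dots,1)$ and $x_1\ge\dots\ge x_d\ge0$. The norm $\|\cdot\|_{(k)}$ is symmetric. By rearrangement, its dual unit ball contains a vector $y$ with $y_1\ge\dots\ge y_d\ge0$ and $\langle x,y\rangle=\|x\|_{(k)}$. With $K=[k]$,
$$
\langle x_{K^c},y\rangle\le y_k\|x_{K^c}\|_1\le\langle x_K,y\rangle\,\|x_{K^c}\|_1/\|x_K\|_1 .
$$
As $\langle x_K,y\rangle\le\|x_K\|\le\|x\|$, we get (4), and hence the "only if" part. For the "if" part, use the source norm $\tau_k(wx)$ as in Item 1.

• Let $\nu$ have $\mathrm N(k,2)$, and let $l=\ell_0(x)$. Clearly $k<l$. The average of $x_K$ over the $k$-element subsets of the support is $(k/l)x$. Therefore $k/l\le1/2$. ∎

## 3 Limits on orthant-monotonic certificates

We first prove an averaging lemma in §3.1. We use it in §3.2 and §3.3 to turn an arbitrary orthant-monotonic certificate into a weighted $\ell_1$ certificate. In §3.4, we bound the certified level by means of the codimension.

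In this section, $\rho\ge2$ and $\nu$ is an orthant-monotonic norm with $\mathrm N(k,\rho)$ on $V$. When $k\ge2$, we put $h=\lfloor k/2\rfloor\ge k/3$. Positive diagonal changes of coordinates preserve these assumptions and both certified levels.

### 3.1 Averaging with random signs

The next lemma says that each time the number of terms of a signed average is multiplied by about $d/k$, its norm contracts by a factor $\rho$, up to a small error.

**Lemma 3.1.** Let $k\geq2$, and suppose that
$$
\text{for every } v\in\mathbb R^d \text{ there is } K \text{ with } |K|\le h \text{ and } \nu(v_{K^c})\le\|v\|_1. \tag{5}
$$
Let $\Lambda,M,\eta>0$. Let $J\ge0$ and $n\ge(d/h)\Lambda^2/\eta^2$ be integers, and put $T=n^J$. If $x^1,\dots,x^T\in V$ satisfy $\|x^t\|_1\le\Lambda$ and $\nu(x^t)\le M$, then, for independent uniform signs $\xi_t$,
$$
\mathbb E\,\nu\Big(\frac1T\sum_t\xi_tx^t\Big)\le\rho^{-J}M+2\eta .
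$$

*Proof.* We argue by induction on $J$, the case $J=0$ being clear. Split the vectors into $n$ equal batches, with signed averages $z^1,\dots,z^n\in V$. The full average has the law of $z=\frac1n\sum_q\zeta_qz^q$, where the $\zeta_q$ are new independent signs. We condition on the $z^q$.

Let $K_q$ index the $h$ largest entries of $z^q$ in absolute value, and put $v^q=z^q_{K_q^c}$. Then $\|v^q\|_\infty\le\Lambda/h$, so $\|v^q\|_2^2\le\Lambda^2/h$. The vector $v=\frac1n\sum_q\zeta_qv^q$ thus satisfies
$$
\mathbb E\|v\|_1\le\sqrt{d\,\mathbb E\|v\|_2^2}\le\sqrt{d\Lambda^2/(nh)}\le\eta .
$$
Choose $K$ for $v$ by (5). We have the identity
$$
z=\frac1n\sum_q\zeta_q\,z^q_{K_q\cup K}+v_{K^c}.
$$
Since $|K_q\cup K|\le k$, it follows that $\nu(z)\le\frac1{\rho n}\sum_q\nu(z^q)+\|v\|_1$. Taking expectations gives
$$
\mathbb E\,\nu(z)\le\rho^{-1}(\rho^{-(J-1)}M+2\eta)+\eta\le\rho^{-J}M+2\eta .\qquad∎
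$$

### 3.2 Levels above $d^{J/(J+1)}$

The following proof halves weights one at a time, as in the scaling procedure of [5]. The work lies in showing that the weighted $\ell_1$ norm keeps controlling $\nu$ on $V$.

**Proposition 3.2.** Let $J\ge0$ be an integer, and suppose that $k\ge\rho^{4J}d^{J/(J+1)}$. Then there is a weight $w$ such that
$$
\|wx\|_1\ge\frac{\rho^{J+1}}{16}\|wx\|_\infty,\qquad\forall x\in V.
$$
In particular, $\operatorname{sym}_2(V)\ge\lfloor\rho^{J+1}/32\rfloor$.

*Proof.* Rescale so that $\nu(e_i)=1$ for all $i$. Then $\|\cdot\|_\infty\le\nu\le\|\cdot\|_1$, and (5) holds with $K=\emptyset$. If $J=0$, property $\mathrm N(1,\rho)$ gives the result.

Let $J\ge1$, and put
$$
s=\rho^{J+1}/16,\quad\Lambda=4s^2,\quad\eta=1/8,\quad n=\lfloor(d/k)\rho^{4J+4}\rfloor,\quad T=n^J .
$$
Then $n\ge(d/h)\Lambda^2/\eta^2$. The assumption on $k$ gives $T\le k$.

• *The procedure.* Start with $w=(1,\dots,1)$. As long as there are $x\in V$ and $i$ with $w_ix_i=1$ and $\|wx\|_1<s$, store $x$ as $x^i$, replacing any earlier $x^i$, and halve $w_i$. We claim that, at all times,
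$$
\nu(x)\le2\|wx\|_1,\qquad\forall x\in V. \tag{6}
$$
This is true at the start. Suppose that it has held before each halving so far.

When $x^i$ is stored, (6) gives $1/w_i=x^i_i\le\nu(x^i)\le2s$. Hence no weight falls below $1/(4s)$. After the latest halving, every $i$ with $w_i<1$ therefore satisfies
$$
w_ix^i_i=\tfrac12,\qquad\nu(x^i)\le2s,\qquad\|x^i\|_1\le\Lambda .
$$

• *Dual vectors rarely exceed the weights.* Let $y$ belong to the dual unit ball of $\nu$, and put $K=\{i:|y_i|>w_i\}$. Since $|y_i|\le1$, we have $w_i<1$ on $K$. Suppose that $K$ contains a set $K_0$ of size $T$, and put $z=\frac1T\sum_{i\in K_0}\xi_ix^i$. For $i\in K_0$, we have $\mathbb E|z_i|\ge\mathbb E[\xi_iz_i]=x_i^i/T$. Thus
$$
\mathbb E\sum_{i\in K_0}|y_iz_i|>\tfrac12 .
$$
Splitting $K_0$ according to the sign of $y_iz_i$ and using $\mathrm N(k,\rho)$, we also have $\sum_{i\in K_0}|y_iz_i|\le2\nu(z)/\rho$. By Lemma 3.1, the expectation is at most
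$$
\frac2\rho\Big(2s\rho^{-J}+\frac14\Big)\le\frac12,
$$
a contradiction. Hence $|K|<T\le k$.

• *End of the induction.* For $x\in V$, choose $y$ as above with $\langle x,y\rangle=\nu(x)$. Then
$$
\nu(x)\le\nu(x_K)+\|wx\|_1\le\tfrac12\nu(x)+\|wx\|_1,
$$
which restores (6).

The weights are bounded below, so the procedure stops. At that point, $\|wx\|_1\ge s\|wx\|_\infty$ on $V$. The bound on $\operatorname{sym}_2(V)$ follows from Proposition 2.2. ∎

### 3.3 Levels close to $d$

**Proposition 3.3.** We have $\operatorname{sym}_2(V)+1\ge k\exp\big(-C\log^2(d/k)\big)$.

*Proof.* We may assume $k\ge2$ and $\rho=2$. Put $R=d/h$. By Proposition 2.2, we have $2\le d/k\le R\le3d/k$.

By Lemma A.1, we can rescale the coordinates and $\nu$ so that
$$
\|v\|_1\le2R\,\nu(v),\qquad\nu(v)\le h\|v\|_\infty,\qquad\forall v\in\mathbb R^d. \tag{7}
$$
Then (5) holds, with $K$ indexing the $h$ largest entries of $v$ in absolute value.

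Let $|B|\le h$ and $x\in V$. Apply (5) to $x_{B^c}$, and $\mathrm N(k,2)$ to $B\cup K$. This gives
$$
\nu(x)\le2\|x_{B^c}\|_1,\qquad\|x\|_1\le4R\|x_{B^c}\|_1. \tag{8}
$$
We set
$$
\Lambda=4R,\quad\eta=\frac1{48R},\quad n=\Big\lceil\frac{R\Lambda^2}{\eta^2}\Big\rceil,\quad J=\lceil\log_2(48R)\rceil,\quad T=n^J,\quad s=\lfloor h/T\rfloor .
$$

• *The procedure.* Start with $B=\emptyset$. At step $t$, look for $x^t\in V$ and $S_t\subset B^c$ with
$$
|S_t|\le s,\qquad\|x^t_{B^c}\|_1=1,\qquad\|x^t_{S_t}\|_1>1/3 .
$$
If they exist, add $S_t$ to $B$. Otherwise stop.

Suppose that $T$ steps are completed. Throughout these steps $|B|\le h$, so (8) gives $\nu(x^t)\le2$ and $\|x^t\|_1\le\Lambda$. Put $z=\frac1T\sum_t\xi_tx^t$. The sets $S_t$ are disjoint, and $\mathbb E|z_i|\ge|x_i^t|/T$ for $i\in S_t$. Hence $\mathbb E\|z\|_1>1/3$. However, (7) and Lemma 3.1 give
$$
\mathbb E\|z\|_1\le2R(2\cdot2^{-J}+2\eta)\le1/6 .
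$$
The procedure therefore stops earlier, with $|B|\le h$.

• *The weight.* Let $w$ equal $1/(24R)$ on $B$ and $1$ elsewhere. For $x\in V$ and $|S|\le s$, the stopping rule and (8) yield
$$
\|(wx)_S\|_1\le\big(\tfrac13+\tfrac16\big)\|x_{B^c}\|_1\le\tfrac12\|wx\|_1 .
$$
Thus $\operatorname{sym}_2(V)+1\ge s+1\ge k/(3T)$. Finally, $\log(3T)\le C\log^2(d/k)$. ∎

### 3.4 A ceiling in terms of the codimension

For $1\le m<d$, the theorem of Kashin, Garnaev and Gluskin [7, Chap. 10] provides a subspace of codimension $m$ on which
$$
\|x\|_2\le C\sqrt{\log(ed/m)/m}\,\|x\|_1. \tag{9}
$$
On that subspace, $\operatorname{sym}_2(V)\ge\lfloor cm/\log(ed/m)\rfloor$. We show that orthant-monotonic norms cannot improve this order. The volume argument is the known one for $\ell_1$ [7, Chap. 10], and [6] uses packings for general norms. Here Lemma A.1 supplies the packing.

**Proposition 3.4.** If $V$ has codimension $m\ge1$, then
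$$
\operatorname{mon}_2(V)\le\max\{1,\,Cm/\log(ed/m)\}.
$$

*Proof.* Let $\nu$ have $\mathrm N(k,2)$ with $k\ge2$. Since $V$ contains a nonzero $(m+1)$-sparse vector, Proposition 2.2 gives $k\le m$.

If $z$ is supported on $K$ with $|K|\le k$, and $x\in V$, then $\nu(x_K)\le\nu(x_{K^c})\le\nu(z-x)$. Hence $\nu(z)\le2\nu(z-x)$. The quotient map onto $\mathbb R^d/V$ thus shrinks $k$-sparse vectors by a factor of at most two.

By [7, Lemma 10.12], there are at least $(d/4h)^{h/2}$ subsets of $[d]$ of size $h$ whose pairwise intersections have size less than $h/2$. For each such set $K$, take the vector $p^K$ of Lemma A.1. Then $\nu(p^K)\le1$ and, for $K\ne K'$,
$$
\nu(p^K-p^{K'})\ge\nu(p^K_{K\setminus K'})\ge1/4 .
$$
The images of these vectors form a $\frac18$-separated subset of an $m$-dimensional unit ball. Comparing volumes gives $(d/4h)^{h/2}\le17^m$. Together with $k/3\le h\le k/2$ and $k\le m$, this yields $k\log(ed/m)\le Cm$. ∎

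## 4 Subspaces on which a block norm beats every rescaled symmetric norm

We now show that the losses in Propositions 3.2 and 3.3 do occur. Each generator of the subspace has a short flat head and $J$ tails, spread along expanders of increasing degrees. The head carries most of the $\ell_1$ mass, but counts little in a norm made of block maxima. In that norm, whenever one tail concentrates, the next one outweighs it.

The two expander estimates below adapt the method of Berinde, Gilbert, Indyk, Karloff and Strauss [8]. Expanders at several scales were used to build spread subspaces in [9].

**Proposition 4.1.** Let $\rho\ge2$ and $\lambda=\lceil32\rho\rceil$. Let $J,r,k,d$ be positive integers such that
$$
1\le k/r\le\lambda^{-5J}(d/r)^{J/(J+1)} .
$$
There are a subspace $V\subset\mathbb R^d$ and a norm $\nu$, invariant under sign changes, with the following properties.

1. The norm $\nu$ has $\mathrm N(k,\rho)$ on $V$.
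2. For every weight $w$, there are a nonzero $x\in V$ and a set $S$ of size $r(\lambda+\dots+\lambda^J)$ such that $\|(wx)_S\|_1\ge\frac23\|wx\|_1$.

In particular, $\operatorname{mon}_\rho(V)\ge k$ and $\operatorname{sym}_2(V)<2r\lambda^J$.

*Proof.* We first build one copy of the subspace, and then take $r$ copies. Put
$$
D=\lambda^{J+1},\quad Q=\lceil(k/r)^{1/J}\rceil,\quad N=22D^3Q^{J+1},\quad t_j=D^2Q^j,\quad a_j=Q^{J-j}.
$$

• *The subspace and the norm.* For each $j\in[J]$, Lemma A.2 provides $t_j$ permutations of $[N]$. We view them as a bipartite multigraph, with an edge from $\alpha$ to $\pi(\alpha)$ for each permutation $\pi$. Its neighborhoods satisfy
$$
|\Gamma_j(A)|\ge(1-1/D)\,t_j|A|\qquad\text{whenever }|A|\le2a_{j-1}. \tag{10}
$$
Divide these permutations equally among a set $G_j$ of $\lambda^j$ colors, so that each color receives $n_j=t_j/\lambda^j$ of them. For $g\in G_j$ and $u\in\mathbb R^N$, put
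$$
(P_gu)_i=\frac1{n_j}\sum_{\pi\text{ of color }g}u_{\pi^{-1}(i)} .
$$
The matrix $P_g$ is doubly stochastic.

Let $G$ be the disjoint union of the $G_j$. The subspace $V_0\subset\mathbb R^{[N]\times G}$ consists of the vectors
$$
x(u)_{i,g}=u_i+\tfrac12(P_gu)_i,\qquad u\in\mathbb R^N .
$$
On $\mathbb R^{[N]\times G}$, we define
$$
Y_j(x)=\sum_{i\in[N]}\max_{g\in G_j}|x_{i,g}|,\qquad Y(x)=\sum_{j=1}^J2^{-j}Y_j(x).
$$

• *Two expander estimates.* Fix $u$, and put $M_j(i)=\max_{g\in G_j}|(P_gu)_i|$. We claim that, for every $I\subset[N]$ with $|I|\le Q^J$,
$$
\sum_{i\in I}M_j(i)\le\lambda^j\Big(\mathbf 1_{j<J}\,\tau_{a_j}(u)+\frac2D\|u\|_1\Big), \tag{11}
$$
and that
$$
\sum_{i\in[N]}M_j(i)\ge\lambda^j\Big(\tau_{a_{j-1}}(u)-\frac4D\|u\|_1\Big). \tag{12}
$$
Write $t=t_j$, and give each edge leaving $\alpha$ the *load* $|u_\alpha|$. Let $e(A,I)$ be the number of edges from $A$ to $I$.

Given a size $a$, sort the indices by decreasing $|u_\alpha|$. Cut them into consecutive groups $A_0,A_1,\dots$ of size $a$, the last one possibly smaller. Then
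$$
\sum_{l\ge1}\|u_{A_l}\|_\infty\le\|u\|_1/a. \tag{13}
$$

For (11), take $a=a_j$. Since $|\Gamma_j(A_l)|\le|I|+t|A_l|-e(A_l,I)$, the expansion (10) gives
$$
e(A_l,I)\le|I|+ta/D\le2ta/D .
$$
By (13), the total load entering $I$ is at most $t\tau_a(u)+(2t/D)\|u\|_1$. When $j=J$, the groups are singletons. The bound on $e(A_l,I)$, used also for $l=0$, then shows that this load is at most $(2t/D)\|u\|_1$. As $n_jM_j(i)$ is at most the load entering $i$, we obtain (11).

For (12), take $a=a_{j-1}$. For each $i\in\Gamma_j(A_0)$, select one edge into $i$ from its earliest neighbor in $A_0$. By (10), at most $tq/D$ unselected edges leave the first $q$ indices of $A_0$. Summation by parts shows that the unselected edges leaving $A_0$ have total load at most $(t/D)\tau_a(u)$.

For $l\ge1$, applying (10) to $A_0\cup A_l$ gives $e(A_l,\Gamma_j(A_0))\le2ta/D$. By (13), the load entering $\Gamma_j(A_0)$ from outside $A_0$ is at most $(2t/D)\|u\|_1$.

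Using the color of the selected edge, we see that $n_jM_j(i)$ is at least the selected load at $i$ minus all other loads entering $i$. Therefore
$$
n_j\sum_iM_j(i)\ge t(1-2/D)\tau_a(u)-(2t/D)\|u\|_1,
$$
which implies (12).

• *The null space property.* Let $x=x(u)$, and abbreviate $Y_j=Y_j(x)$. Each $P_g$ is an $\ell_1$ contraction, so $\|u\|_1\le2Y_j$. It follows that $\sum_iM_j(i)\le2Y_j+2\|u\|_1\le6Y_j$. With (12) and $\lambda^j/D\le1/\lambda$, we get
$$
\lambda^j\tau_{a_{j-1}}(u)\le7Y_j,\qquad j\in[J]. \tag{14}
$$
For $|I|\le Q^J=a_0$, the estimates (11) and (14) give
$$
\begin{aligned}
Y_j(x_{I\times G})&\le\tau_{a_0}(u)+\tfrac12\sum_{i\in I}M_j(i)\\
&\le\frac7\lambda Y_1+\mathbf 1_{j<J}\,\frac7{2\lambda}Y_{j+1}+\frac2\lambda Y_j .
\end{aligned}
$$
We multiply by $2^{-j}$ and sum over $j$, to obtain
$$
Y(x_{I\times G})\le\frac{16}\lambda\,Y(x),\qquad\forall x\in V_0,\ |I|\le Q^J. \tag{15}
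$$

• *Copies and dimension.* Let $V$ consist of the vectors $(x,\dots,x,0)$, with $r$ copies of $x\in V_0$ followed by enough zeros to reach dimension $d$. There is room for this, because $Q\le2(k/r)^{1/J}$ and $\lambda\ge64$ give
$$
rN|G|\le44\,r\lambda^{4J+3}Q^{J+1}\le r\lambda^{5J+5}(k/r)^{(J+1)/J}\le d .
$$
Let $\nu$ be the sum of $Y$ over the $r$ copies, plus the $\ell_1$ norm of the remaining coordinates.

Take a set of at most $k\le rQ^J$ coordinates. Its part in the copies can be covered by at most $2r$ sets of the form $I\times G$, each lying in one copy and having $|I|\le Q^J$. By (15), this set carries at most a fraction $32/\lambda\le1/\rho$ of the norm of any vector of $V$. This proves Item 1.

• *No weight helps.* For $\alpha\in[N]$, let $x^\alpha\in V$ be the vector generated by $u=e_\alpha$. Let $S_\alpha$ be the union of the $r$ copies of $\{\alpha\}\times G$. The vector $x^\alpha$ is nonnegative and is at least $1$ on $S_\alpha$. Moreover, $\sum_\alpha x^\alpha$ equals $3/2$ on every coordinate of the copies.

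If $W$ is the total weight of these coordinates, then
$$
\sum_\alpha\|(wx^\alpha)_{S_\alpha}\|_1\ge W,\qquad\sum_\alpha\|wx^\alpha\|_1=\tfrac32W .
$$
Some $\alpha$ therefore satisfies Item 2. The last assertion follows from Proposition 2.2. ∎

**Consequence for sparse recovery.** Take $r=1$, and let $V$ be the kernel of a matrix. The norm $\nu$ is additive over the blocks $\{i\}\times G$. By (15), every $k$-sparse vector $z$ and every nonzero $x\in V$ satisfy $\nu(z+x)\ge\nu(z)+(1-32/\lambda)\nu(x)>\nu(z)$. Minimizing $\nu$ thus recovers all $k$-sparse vectors, although their supports need not respect the blocks. By Item 2, every weighted $\ell_1$ norm fails to recover some vector $x_S$ with fewer than $2\lambda^J$ nonzero entries.

**Matrices with fewer rows.** The subspace $V$ has small dimension. To avoid this, take its product with a subspace of $\mathbb R^{3d}$ of codimension $d$ satisfying (9), and add the $\ell_1$ norm on the new factor. The product has codimension at most $2d$ in $\mathbb R^{4d}$. It still satisfies Item 2, and Item 1 holds at level $\min\{k,\lfloor cd/\rho^2\rfloor\}$.

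## 5 The gain from adapting the source norm

We combine the preceding sections in §5.1, and return to the bounds (1) in §5.2.

### 5.1 Matching estimates

Let $k^\star(d,s)$ be the maximum of $\operatorname{mon}_2(V)$ over the nonzero subspaces $V\subset\mathbb R^d$ with $\operatorname{sym}_2(V)\le s$.

**Theorem 5.1.**

1. For all integers $2\le s\le d/2$,
$$
c\,\Psi\le\log\frac d{k^\star(d,s)}\le C\,\Psi,\qquad\text{where }\ \Psi=\sqrt{\log(d/s)}+\frac{\log(d/s)}{\log s}.
$$
2. Let $J\ge1$ be an integer, $\frac{J-1}J<\gamma<\frac J{J+1}$ and $\rho\ge2$. For all $d$ large enough in terms of $\gamma$ and $\rho$,
$$
\lfloor\rho^J/32\rfloor\le\min\{\operatorname{sym}_2(V):\operatorname{mon}_\rho(V)\ge d^\gamma\}\le2(33\rho)^J .
$$

*Proof.*

• For Item 2, take $k=\lceil d^\gamma\rceil$. Apply Proposition 3.2 with $J-1$, and Proposition 4.1 with $J$ and $r=1$.

• For Item 1, put $\ell=\log(d/s)$, $k=k^\star(d,s)$ and $L=\log(d/k)$. The line spanned by the indicator vector of $2s$ coordinates has both levels equal to $s$, by Proposition 2.2. Hence $s\le k\le d/2$, that is, $\log2\le L\le\ell$.

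We first bound $L$ from below. Proposition 3.3 gives $\ell\le L+\log2+CL^2$, so $L\ge c\sqrt\ell$.

Next, let $J$ be the least integer with $2^{J+1}\ge32(s+1)$. For a subspace attaining $k^\star(d,s)$, the assumption of Proposition 3.2 must fail with this $J$ and $\rho=2$. Thus, for an absolute constant $C_1$,
$$
L>\frac{\log d}{J+1}-4J\log2\ge\frac\ell{C_1\log s}-C_1\log s .
$$
If $\ell\ge2C_1^2\log^2s$, this gives $L\ge\ell/(2C_1\log s)$. Otherwise, $\ell/\log s\le\sqrt2\,C_1\sqrt\ell$. In both cases, $L\ge c\Psi$.

• We now bound $L$ from above. If $s<128$ or $\ell<1$, then $L\le\ell\le C\Psi$. Otherwise, take $\lambda=64$ and
$$
J=\Big\lfloor\min\Big\{\sqrt\ell,\ \frac{\log(s/2)}{\log\lambda}\Big\}\Big\rfloor\ge1,\qquad r=\Big\lfloor\frac s{2\lambda^J}\Big\rfloor\ge\frac s{4\lambda^J},
$$
$$
\kappa=d\,\lambda^{-5J}(d/r)^{-1/(J+1)} .
$$
If $\kappa\ge r$, Proposition 4.1 with $\rho=2$ gives $k\ge\lfloor\kappa\rfloor\ge\kappa/2$. If $\kappa<r$, then $k\ge s>\kappa$. Consequently,
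$$
L\le\log2+5J\log\lambda+\frac{\ell+\log(4\lambda^J)}{J+1}\le C\Psi .\qquad∎
$$

Table 1 lists some cases of Theorem 5.1 and Proposition 3.3.

| Level certified by an orthant-monotonic norm | Margin | Least possible value of $\operatorname{sym}_2(V)+1$ |
|---|---|---|
| $d^\gamma$, $0<\gamma<1/2$ | $\rho$ | of order $\rho$ |
| $d^\gamma$, $1/2<\gamma<2/3$ | $\rho$ | of order $\rho^2$ |
| $d^\gamma$, $\frac{J-1}J<\gamma<\frac J{J+1}$ | $\rho$ | of order $\rho^J$ |
| $d\,e^{-C\sqrt{\log d}}$ | $2$ | at most $e^{\sqrt{\log d}}+1$ |
| $\delta d$, $0<\delta<1/2$ | $2$ | of order $d$ |

*Table 1. The dimension is large and $\rho\ge2$ is fixed. Implied constants depend only on $J$ or $\delta$.*

### 5.2 Application to the norm ratio lower bounds

For a prescribed function $\varphi$, we can identify the largest advantage of (1) over the weighted $\ell_1/\ell_\infty$ bound.

**Corollary 5.2.** Let $\varphi:\mathbb N\to\mathbb R_+$ be nondecreasing and unbounded, with $\varphi(0)=0$ and $\varphi(1)=1$. Let $b\ge2$.

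1. If an orthant-monotonic source norm satisfies $\|x\|_\varphi\ge b\|x\|$ on $V$, then some weight satisfies $\|wx\|_1\ge b\|wx\|_\infty$ on $V$.
2. For all $d$ large enough in terms of $\varphi$ and $b$, there are a nonzero subspace $V\subset\mathbb R^d$ and an orthant-monotonic source norm such that $\|x\|_\varphi\ge b\|x\|$ on $V$. On the same subspace, every rescaled symmetric source norm satisfies
$$
\min_{x\in V\setminus\{0\}}\|x\|_\varphi/\|x\|\le\tfrac32\,\varphi(\lceil32b\rceil),
$$
and every weight and every $p\in[2,\infty]$, with $1/p+1/q=1$, satisfy
$$
\min_{x\in V\setminus\{0\}}\big(\|wx\|_1/\|wx\|_p\big)^q\le75b .
$$

*Proof.*

• Take $w_i=\|e_i\|$. Then $\|x\|_\varphi\le\|x\|_{(1)}=\|wx\|_1$ and $\|x\|\ge\|wx\|_\infty$.

• Choose $k$ with $\varphi(k)\ge b$. Take $V$ and $\nu$ from Proposition 4.1, with $J=r=1$ and $\rho=b$. Define the source norm
$$
\|x\|=\max\Big\{\max_{|K|\le k}\nu(x_K),\ \nu(x)/b\Big\}.
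$$
Every $j$-sparse vector $z$ satisfies $\nu(z)\le\varphi(j)\|z\|$, by the first term if $j\le k$ and by the second otherwise. Hence $\nu\le\|\cdot\|_\varphi$, by (2) and (3). On $V$, we have $\|x\|=\nu(x)/b$, which proves the first assertion.

For any weight $w$, Proposition 4.1 supplies a nonzero $x\in V$ with $\|wx\|_1\le\frac32\tau_\lambda(wx)$, where $\lambda=\lceil32b\rceil\le33b$. The second assertion follows from (4) and $\|x\|_\varphi\le\varphi(\lambda)\|x\|_{(\lambda)}$. The third follows from $\tau_\lambda(wx)\le\lambda^{1/q}\|wx\|_p$ and $q\le2$. ∎

For instance, take $\varphi(j)=\sqrt j$, for which the Euclidean source norm gives the Hölder bound $(\|x\|_1/\|x\|_2)^2$. An adapted source norm then proves $\ell_0\ge b^2$ on a subspace where all weighted Hölder bounds with $p\ge2$ stop at $75b$. By Item 1, no orthant-monotonic source norm achieves more than this quadratic improvement.

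## 6 Conclusion

The free choice of the source norm in [1] does yield bounds that the Hölder inequality misses, even after the coordinates are optimally rescaled. For orthant-monotonic source norms and margin two, Theorem 5.1 determines the largest gain up to constants in the exponent. The gain can be $d^{1-o(1)}$, but it is bounded when the certified level is proportional to $d$. Proposition 3.4 shows that the best level attainable in codimension $m$ keeps the order given by the $\ell_1$ norm.

We have not determined the optimal constants in the exponent, nor the behavior exactly at the thresholds $\gamma=J/(J+1)$. Our examples rely on random permutations and are not explicit.

## Appendix A. Background on rescaling and expanders

The first lemma is a form of Lozanovskii's factorization [10].

**Lemma A.1.** Let $\nu$ be orthant-monotonic, and let $K\subset[d]$ be nonempty. There is a vector $p^K$, positive on $K$ and zero elsewhere, such that every $z$ supported on $K$ satisfies
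$$
\frac1{2|K|}\sum_{i\in K}\frac{|z_i|}{p_i^K}\le\nu(z)\le\max_{i\in K}\frac{|z_i|}{p_i^K}.
$$

*Proof.* Let $\bar\nu(z)$ be the maximum of $\nu$ over all sign changes of $z$. Each sign change has the form $z_A-z_{A^c}$, so $\nu\le\bar\nu\le2\nu$. Let $p=p^K$ maximize $\prod_{i\in K}p_i$ among the nonnegative vectors supported on $K$ with $\bar\nu(p)\le1$.

The box $\{z:|z_i|\le p_i\ \forall i\}$ is the convex hull of the sign changes of $p$. This gives the upper bound.

If $z$ is supported on $K$ and $\bar\nu(z)\le1$, then $\theta\mapsto\sum_{i\in K}\log((1-\theta)p_i+\theta|z_i|)$ has a nonpositive derivative at $0$. Hence $\sum_{i\in K}|z_i|/p_i\le|K|$, which gives the lower bound. ∎

The second lemma is the standard probabilistic construction of lossless expanders.

**Lemma A.2.** Let $D\ge20$, $t\ge D^2$ and $N\ge1$ be integers. There are permutations $\pi_1,\dots,\pi_t$ of $[N]$ such that
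$$
\Big|\bigcup_l\pi_l(A)\Big|\ge(1-1/D)\,t|A|\qquad\text{whenever }|A|\le N/(11Dt).
$$

*Proof.* Choose the permutations independently and uniformly. Fix $A$ of size $a$, with $1\le a\le N/(11Dt)$, and reveal the $ta$ images one at a time. Given the past, each image repeats an earlier one with probability at most $ta/(N-a)\le2ta/N$.

Put $v=t/D\ge D$ and $\theta=2eDta/N\le1/2$. The probability of at least $va$ repetitions is at most
$$
\binom{ta}{\lceil va\rceil}(2ta/N)^{\lceil va\rceil}\le\theta^{va}.
$$
There are at most $(eN/a)^a=(2e^2Dt/\theta)^a$ sets of size $a$. The probability that one of them fails is therefore at most
$$
(2e^2Dt\,\theta^{v-1})^a\le(30v^32^{-v})^a\le4^{-a},
$$
since $v\ge20$. The sum over $a\ge1$ is less than one. ∎
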